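\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\numberwithin{equation}{section}

\begin{document}

\title[Order statistics in non-distributive lattices]{Generalized semimodularity: order statistics in non-distributive lattices}
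\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinelis showed that a function on the $n$th power of a distributive lattice is generalized $n$-semimodular if it is semimodular in each pair of adjacent arguments. We extend this theorem beyond distributive lattices, assuming also semimodularity in every set of at most $k$ arguments. If the lattice embeds in the product of a distributive lattice and a finite lattice with $m$ meet-irreducible elements, then some $k=m^{(1/2+o(1))m}$ gives the same conclusion for all $n$. The constant $1/2$ is best possible, and for $m=0$ the added assumption is void. In an arbitrary lattice, the conclusion holds up to a shift of $O(nk^{-1/2-1/(2d)})$ in the indices of the order statistics, provided that a set system attached to the tuple has shatter function $O(t^d)$, $d>1$. Under this proviso the rate is optimal for integer $d$. The value $k=2$ suffices when the order is determined by prime ideals and two chains of ideals. If only sets of $k$ consecutive arguments are used, $2\le k<n$, the implication holds exactly for distributive lattices.
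\end{abstract}

\maketitle
\tableofcontents

\section{Summary and discussion}\label{results}

Submodular functions are basic objects in combinatorial optimization \cite{fujishige}, economics \cite{topkis} and potential theory \cite{choquet}. Their defining inequality,
\[
\la(x)+\la(y)\ge\la(x\wedge y)+\la(x\vee y),
\]
is often applied repeatedly, in order to replace a family of sets by a nested one. The inequality makes sense in any lattice, and many lattices of interest, such as those of subspaces, partitions or convex sets, are not distributive. Our reference for lattice theory is \cite{graetzer}.

Let $L$ be a lattice and put $[n]:=\{1,\dots,n\}$. The \emph{order statistics} of $f=(f_1,\dots,f_n)\in L^n$ are
\[
f_{n:j}:=\bigwedge_{J\subseteq[n],\ |J|=j}\ \bigvee_{i\in J}f_i\qquad(j\in[n]).
\]
The tuple $f^*:=(f_{n:1},\dots,f_{n:n})$ is increasing (always meant in the weak sense) and does not depend on the order of the entries of $f$. If these entries form a chain, then $f^*$ is a rearrangement of $f$. For nonempty $B\subseteq[n]$, let $f_B$ be the subtuple of $f$ indexed by $B$, and let $T_Bf$ be obtained from $f$ by replacing $f_B$ with $(f_B)^*$. We call $T_B$ the \emph{step on $B$}.

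Let $\bowtie$ be a transitive relation on a set $\cR$, and let $n\ge2$. Say that $\La\colon L^n\to\cR$ \emph{respects} $B$ if
\[
\La(f)\bowtie\La(T_Bf)\quad\text{for all }f\in L^n.
\]
In the terminology of Pinelis \cite{pinelis}, $\La$ is \emph{generalized $n$-semimodular} if it respects $[n]$, and \emph{generalized $(n{:}k)$-semimodular} if it respects every set of $k$ consecutive indices. From now on we omit the word ``generalized'', and we write ``sub'' for ``semi'' when $\bowtie$ is the relation $\ge$ on $\R$.

Theorem~1.1 of \cite{pinelis} states that, for distributive $L$, every $(n{:}2)$-semimodular function is $n$-semimodular. Remark~1.2 there shows that this fails for the five-element diamond $\sM_3$. Our purpose is to find what replaces the theorem when distributivity is absent.

Call $\La$ \emph{$k$-locally semimodular} if it respects every $B\subseteq[n]$ with $2\le|B|\le k$. For $k=1$ this condition is void. For symmetric functions, such as the three families studied in \cite[Section~2]{pinelis}, it just means $(n{:}t)$-semimodularity for $2\le t\le\min(k,n)$.

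An \emph{ideal} of a lattice is a nonempty lower set closed under $\vee$. An ideal $I$ is \emph{prime} if $x\wedge y\in I$ implies $x\in I$ or $y\in I$. A family of ideals is \emph{separating} if, whenever $x\not\le y$, one of its members contains $y$ but not $x$. The principal ideals always form a separating family. In a finite lattice, those generated by the meet-irreducible elements (among which the top is not counted) already do so.

We work in the following setting:
\begin{equation}\label{setting}
\begin{gathered}
\text{$L$ is a sublattice of $K\times D$, where $D$ is distributive,}\\
\text{and $\cI$ is a separating family of ideals of the lattice $K$.}
\end{gathered}
\end{equation}
This does not restrict $L$, since $D$ may have a single element. Let $\pi\colon L\to K$ be the projection. To $f\in L^n$ attach the set system
\[
\cS(f):=\big\{\{i\in[n]\colon\pi f_i\in I\}\colon I\in\cI\big\}.
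\]
The \emph{rank} of a set system $\cS$ is the dimension of the real span of the indicators of its members. Say that $\cS$ has \emph{growth $(A,d)$} if its shatter function is at most $At^d$, that is,
\[
|\{S\cap B\colon S\in\cS\}|\le A|B|^d
\]
for every nonempty subset $B$ of the ground set. Finally, put
\[
k_0:=1,\qquad k_m:=\big\lceil2^m(m+1)m^{m/2}\big\rceil\quad(m\ge1).
\]

Our main result is the following.

\begin{theorem}\label{th:main}
Assume \eqref{setting}. Let $k\ge1$, let $\La\colon L^n\to\cR$ be $(n{:}2)$-semimodular and $k$-locally semimodular, and let $f\in L^n$.
\begin{enumerate}
\item[(i)] If $\cS(f)$ has rank at most $m$ and $k\ge k_m$, then $\La(f)\bowtie\La(f^*)$. In particular, if $K$ is finite with $m$ meet-irreducible elements and $k\ge k_m$, then $\La$ is $n$-semimodular.
\item[(ii)] If $\cS(f)$ has growth $(A,d)$ with $d>1$, then there are an increasing $g\in L^n$ and an integer $s$ with $0\le s\le Cnk^{-1/2-1/(2d)}$ such that
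\begin{equation}\label{eq:approx}
\La(f)\bowtie\La(g),\qquad g_j\le f_{n:j}\ \ (j\le n),\qquad f_{n:j}\le g_{j+s}\ \ (j\le n-s).
\end{equation}
Here $C$ depends only on $A$ and $d$.
\end{enumerate}
\end{theorem}

All proofs are collected in Section~\ref{proofs}.

The theorem of Pinelis is the case of part~(i) in which $K$ has one element, $m=0$ and $k=1$. Part~(i) also covers every finite lattice, with a value of $k$ that does not depend on $n$. Part~(ii) covers all tuples in any lattice of finite breadth (Section~\ref{breadth}), where no fixed $k$ need give the exact conclusion.

Both parts are sharp. Let $\kappa(L)$ be the least $k\ge2$ such that, for all $n$ and all $(\cR,\bowtie)$, every $k$-locally semimodular function on $L^n$ is $n$-semimodular. If there is no such $k$, put $\kappa(L):=\infty$.

\begin{theorem}\label{th:sharp}\leavevmode
\begin{enumerate}
\item[(i)] The maximum of $\kappa(L)$ over finite lattices with at most $m$ meet-irreducible elements is $m^{(1/2+o(1))m}$ as $m\to\infty$.
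\item[(ii)] Let $d,k\ge2$ be integers. For arbitrarily large $n$ there exist a finite lattice $L=K$ with a separating family $\cI$, a tuple $f\in L^n$ with $\cS(f)$ of growth $(9,d)$, and a $k$-locally submodular $\La$, such that \eqref{eq:approx} can hold only if $s\ge\frac1{16}nk^{-1/2-1/(2d)}$.
\end{enumerate}
Both lower bounds are witnessed by symmetric functions with values in $\{0,1\}$.
\end{theorem}

For some non-distributive lattices, including infinite ones, pairs are enough.

\begin{theorem}\label{th:pairs}
Suppose that $L$ has a separating family of ideals whose non-prime members can be covered by two chains under inclusion. Then $\kappa(L)=2$. In particular, every symmetric $(n{:}2)$-semimodular function on $L^n$ is $n$-semimodular.
\end{theorem}

The prime ideals of a distributive lattice form a separating family. So, for symmetric functions, Theorem~\ref{th:pairs} enlarges the class of lattices in the theorem of Pinelis without changing the hypothesis on $\La$. The diamond shows that two chains cannot be replaced by three; see Proposition~\ref{prop:diamond}. We do not claim that the condition is necessary for $\kappa(L)=2$.

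One may ask whether the assumptions on $\La$ in Theorem~\ref{th:main}(i) could be replaced by $(n{:}k)$-semimodularity alone. The next statement settles this.

\begin{proposition}\label{prop:windows}
Let $2\le k<n$, and let $L$ be a lattice. Then $(n{:}k)$-semimodularity implies $n$-semimodularity, for all functions on $L^n$ and all $(\cR,\bowtie)$, if and only if $L$ is distributive.
\end{proposition}

\begin{remark}
For $k\ge3$, the ``if'' part weakens the hypothesis of \cite{pinelis} within the distributive setting. There $(n{:}2)$-semimodularity implies $(n{:}k)$-semimodularity, by the theorem of Pinelis, but the converse is false. Indeed, let $L$ be the chain $[n]$ and let
\[
g:=T_{\{1,2\}}(n,n-1,\dots,1).
\]
No three consecutive entries of $g$ increase. Hence the indicator of $\{g\}$ is $(n{:}k)$-submodular, while it is clearly not $(n{:}2)$-submodular. \qed
\end{remark}

Besides \cite{pinelis}, the closest earlier work is that of Gerlach and of Schwanke. Gerlach \cite{gerlach1} studied $f\mapsto f^*$ as a sorting operation in arbitrary lattices. In \cite{gerlach2} he showed that an insertion recursion computes $f^*$ in a bounded lattice exactly when the lattice is distributive. The ``only if'' part of Proposition~\ref{prop:windows} uses the same two forbidden sublattices, but it excludes all sequences of steps on $k$ consecutive indices, even those chosen with knowledge of $f$. Schwanke \cite[Theorem~3.5]{schwanke} characterized, by conditions on pairs, the maps on powers of a distributive lattice that satisfy $\La(f)=\La(f^*)$. Related quantiles in complete lattices were considered by Schollmeyer \cite{schollmeyer}.

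Several of our tools are borrowed. The cone argument behind Theorem~\ref{th:main}(i) is the usual proof of Gordan's lemma; cf.\ its use for regular hypergraphs by Alon and Berman \cite{alon-berman}. The matching lower bound starts from the ill-conditioned matrices of Alon and V\~u \cite{alon-vu}. Theorem~\ref{th:main}(ii) uses Matou\v sek's discrepancy bound \cite{matousek} and the standard halving construction of $\vp$-approximations; see \cite{mww,matousek-book}. The variance computation in the proof of Theorem~\ref{th:sharp}(ii) is a form of the familiar $L^2$ method for discrepancy lower bounds.

\section{Illustrations and applications}\label{examples}

\subsection{Finite lattices}

For $\la\colon L\to\R$, consider the inequalities
\begin{equation}\label{eq:add}
\sum_{j=1}^n\la(f_{n:j})\le\sum_{j=1}^n\la(f_j)\qquad\text{for all }f\in L^n.
\end{equation}
For $n=2$ this is submodularity. If \eqref{eq:add} holds for all $n\le k$, then $f\mapsto\sum_j\la(f_j)$ is $k$-locally submodular on every power of $L$. Thus Theorem~\ref{th:main}(i) gives

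\begin{corollary}
Let $L$ be a finite lattice with $m$ meet-irreducible elements. If \eqref{eq:add} holds for all $n\le k_m$, then it holds for all $n$. In particular, the functions $\la$ that satisfy \eqref{eq:add} for all $n$ form a polyhedral cone.
\end{corollary}

For particular lattices, $\kappa$ can be far smaller than $k_m$. Let $\sM_r$ consist of a bottom, a top and $r$ pairwise incomparable atoms.

\begin{proposition}\label{prop:diamond}
Let $r\ge3$. Then $\kappa(\sM_r)=r$, and $\kappa(L)\ge r$ for every lattice $L$ that contains $\sM_r$ as a sublattice.
\end{proposition}

So, on the lattice of the counterexample in \cite{pinelis}, it suffices to check pairs and triples, whatever the number of arguments. Cartesian powers behave quite differently.

\begin{proposition}\label{prop:powers}
Let $K$ be a finite lattice. If $K$ is distributive, then $\kappa(K^\ell)=2$ for all $\ell$. Otherwise, $\ln\kappa(K^\ell)=\Theta(\ell\ln\ell)$ as $\ell\to\infty$, with constants depending on $K$.
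\end{proposition}

\subsection{Schur-concave functions of submodular ones}

The construction in \cite[Proposition~2.1]{pinelis} carries over to the lattices of Theorem~\ref{th:pairs}.

\begin{corollary}\label{cor:schur}
Let $L$ be as in Theorem~\ref{th:pairs}, and let $\la\colon L\to\R$ be nondecreasing and submodular. Let $\Phi\colon\R^n\to\R$ be Schur-concave and nondecreasing in each argument. Then, for all $f\in L^n$,
\[
\Phi\big(\la(f_{n:1}),\dots,\la(f_{n:n})\big)\le\Phi\big(\la(f_1),\dots,\la(f_n)\big).
\]
\end{corollary}

Some condition on $L$ is needed. For the three atoms of $\sM_3$, with $\la$ the height and $\Phi$ the sum, the inequality would read $4\le3$.

\begin{example}
Let $L$ consist of the compact intervals of $\R$ and the empty set, ordered by inclusion. This lattice is not distributive. The intervals contained in a given closed half-line form an ideal, and these ideals make up a separating family consisting of two chains. So Theorem~\ref{th:pairs} applies. For $f_i=[a_i,b_i]$ one has $f_{n:j}=[a_{n:n+1-j},b_{n:j}]$, read as empty if the endpoints are in the wrong order.

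The pentagon $\sN_5$ has a separating family of three ideals, two of which are prime. Pulling ideals back along the projections, we see that Theorem~\ref{th:pairs} also applies to every sublattice of $\sN_5\times\sN_5\times D$ with $D$ distributive.
\end{example}

\subsection{Subspaces and convex sets}\label{breadth}

Suppose that $L$ has \emph{breadth} at most $d$, that is, every nonempty finite join equals the join of at most $d$ of its terms. Take $K=L$, and let $\cI$ consist of the principal ideals. Every nonempty set $S\cap B$ with $S\in\cS(f)$ has the form $\{i\in B\colon f_i\le\bigvee_{j\in J}f_j\}$, where $J\subseteq B$ and $1\le|J|\le d$. Hence $\cS(f)$ has growth $(2,d)$. For $d\ge2$, Theorem~\ref{th:main}(ii) therefore applies to all tuples.

If all chains in $L$ have at most $d+1$ elements, then $L$ has breadth at most $d$, and we obtain the following.

\begin{corollary}\label{cor:length}
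Let $d,k\ge2$, and suppose that all chains in $L$ have at most $d+1$ elements. If $\la\colon L\to[0,1]$ satisfies \eqref{eq:add} for all $n\le k$, then, for all $n$ and $f\in L^n$,
\[
\frac1n\sum_{j=1}^n\la(f_{n:j})\le\frac1n\sum_{j=1}^n\la(f_j)+C_d\,k^{-1/2-1/(2d)},
\]
where $C_d$ depends only on $d$.
\end{corollary}

An example is the lattice of subspaces of $\R^d$. It contains every $\sM_r$, so that $\kappa=\infty$ for it. We do not claim that the exponent is optimal within these special classes of lattices.

\begin{example}
Let $L$ consist of the compact convex subsets of $\R^d$, $d\ge2$, including the empty set. Let $\cI$ consist of the ideals determined by closed half-spaces. If each $f_i$ is a single point, then $f_{n:j}$ is the intersection of the closed half-spaces containing at least $j$ of these points. Thus the order statistics are the depth regions of Tukey \cite{tukey}. Half-spaces cut $O(t^d)$ subsets out of $t$ points \cite{matousek-book}, so Theorem~\ref{th:main}(ii) applies to such tuples, with $C$ depending only on $d$.
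\end{example}

\section{Proofs}\label{proofs}

To prove Theorem~\ref{th:main}, we split $[n]$ into small blocks that resemble the whole tuple, make one step on each block, and finish by insertion sorting as in \cite{gerlach2,pinelis}. The effect of the steps is measured by the counts
\[
N_I(f):=|\{i\colon f_i\in I\}|,
\]
where $I$ is an ideal. Note that steps and the map $f\mapsto f^*$ commute with lattice homomorphisms.

\begin{lemma}\label{lem:basic}
Let $L$ be any lattice and let $f\in L^n$.
\begin{enumerate}
\item[(a)] If $I$ is an ideal and $N_I(f)\ge j$, then $f_{n:j}\in I$. Consequently, no step decreases $N_I$.
\item[(b)] If $\cI$ is a separating family of ideals of $L$, then $y\le f_{n:j}$ if and only if $y$ belongs to every $I\in\cI$ with $N_I(f)\ge j$.
\item[(c)] One has $(T_Bf)^*\le f^*$ entrywise, with equality if $L$ is distributive.
\item[(d)] For $n\ge2$, some nonempty sequence of steps on adjacent pairs makes $f$ increasing.
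\item[(e)] For any $y\in L$, a step on a pair does not decrease the number of entries that are $\ge y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ideal $I$ contains a join of $j$ entries, and $f_{n:j}$ lies below that join. Apply this to $f_B$ to get the second assertion.

(b) Necessity follows from (a). If $y\not\le f_{n:j}$, then $y\not\le\bigvee_{i\in J}f_i$ for some $J$ with $|J|=j$. Some $I\in\cI$ contains this join but not $y$, and then $N_I(f)\ge j$.

(c) The inequality follows from (a) and (b), applied to the family of all ideals. A distributive lattice may be taken to be a lattice of sets, by the Birkhoff--Stone theorem. Then $f_{n:j}$ consists of the points lying in at least $n+1-j$ entries of $f$. It follows that steps preserve the number of entries containing each point, and hence preserve $f^*$.

(d) By induction, we may assume that the tuple is $(g_1,\dots,g_{n-1},y)$ with $g_1\le\dots\le g_{n-1}$. Make the steps on $\{n-1,n\},\dots,\{1,2\}$, in this order. The first entry becomes $g_1\wedge y$ and the last becomes $g_{n-1}\vee y$. For $1<j<n$, the $j$th entry becomes $g_{j-1}\vee(g_j\wedge y)$, which lies between $g_{j-1}$ and $g_j$. So the result is increasing.

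(e) If one of the two entries is $\ge y$, then so is their join. If both are, then so is their meet.
\end{proof}

The blocks are supplied by the next two lemmas.

\begin{lemma}\label{lem:exact}
Let $\cS$ be a set system on $[n]$ of rank at most $m$. Then $[n]$ has a partition into blocks of size at most $k_m$ such that, for every block $B$ and all $S,S'\in\cS$,
\begin{equation}\label{eq:compat}
|S|\le|S'|\implies|S\cap B|\le|S'\cap B|.
\end{equation}
\end{lemma}

\begin{proof}
If $m=0$, all members of $\cS$ are empty, and singletons will do. Let $m\ge1$. Call two indices equivalent if they lie in the same members of $\cS$. It is enough to test this on members whose indicators form a basis of the span, so there are $p\le2^m$ classes. Let $w\in\Z^p$ list their sizes, and let $a_S\in\{0,1\}^p$ indicate the classes contained in $S$. The vectors $a_S$ span a space of dimension at most $m$. The pointed polyhedral cone
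\[
Q:=\{z\in[0,\infty)^p\colon(a_{S'}-a_S)\cdot z\ge0\text{ whenever }|S|\le|S'|\}
\]
contains $w$.

Consider an extreme ray of $Q$ whose support has $l+1$ elements. If $l=0$, the ray is generated by a unit vector. Otherwise, on its support it spans the kernel of an $l\times(l+1)$ matrix of rank $l$, whose rows are restrictions of vectors $a_{S'}-a_S$. Thus $l\le m$. The entries of this matrix lie in $\{0,\pm1\}$, and its kernel is spanned by the vector of signed maximal minors. By Hadamard's inequality, these minors are at most $l^{l/2}$ in absolute value. So every extreme ray has an integer generator $z$ with $\|z\|_1\le(m+1)m^{m/2}$.

By Carath\'eodory's theorem, $w=\sum_i\al_iz_i$ with $\al_i\ge0$ and at most $p$ such generators $z_i$. Write
\[
w=z_0+\sum_i\lfloor\al_i\rfloor z_i,\qquad z_0:=\sum_i(\al_i-\lfloor\al_i\rfloor)z_i.
\]
Then $z_0$ is an integer vector in $Q$, and $\|z_0\|_1\le k_m$. Thus $w$ is a sum of nonzero integer vectors in $Q$, each of norm at most $k_m$. Form one block for each summand, taking from each class as many indices as the summand prescribes. Membership in $Q$ gives \eqref{eq:compat}.
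\end{proof}

\begin{lemma}\label{lem:halve}
Let $\cS$ be a set system on $[n]$ of growth $(A,d)$, $d>1$, and put $\ga:=\frac12+\frac1{2d}$. For every $k\ge1$, the set $[n]$ has a partition into blocks of size at most $k$ such that
\[
\frac{|S\cap B|}{|B|}\le\frac{|S|}n+Ck^{-\ga}
\]
for every block $B$ and all $S\in\cS$, where $C$ depends only on $A$ and $d$.
\end{lemma}

\begin{proof}
We use Matou\v sek's theorem \cite{matousek} (see also \cite[Chapter~5]{matousek-book}). It states that a set system of growth $(A,d)$, $d>1$, on $t$ points admits a colouring of the points by $\pm1$ whose sum over each member is $O(t^{1-\ga})$ in absolute value. The implied constant depends only on $A$ and $d$.

Let $B\subseteq[n]$ have size $t\ge2$. The sets $S\cap B$, together with $B$ itself, form a system of growth $(A+1,d)$. Colour $B$ so that all the sums are bounded by $\Delta:=C_1t^{1-\ga}$, where $C_1=C_1(A,d)\ge1$. After recolouring at most $\Delta/2$ points, the colour classes have sizes $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$, and the sums are bounded by $2\Delta$. Each class $B'$ then satisfies $t/3\le|B'|\le2t/3$ and
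\[
\left|\frac{|S\cap B'|}{|B'|}-\frac{|S\cap B|}t\right|\le\frac{\Delta+1/2}{|B'|}\le5C_1t^{-\ga}.
\]
Starting with $[n]$, split in this way every set of size greater than $k$. The proper ancestors of a final block have sizes greater than $k$, and these sizes grow by a factor of at least $3/2$ from each ancestor to its parent. So the accumulated error is at most $5C_1k^{-\ga}\sum_{i\ge0}(2/3)^{i\ga}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $x:=(\pi f_1,\dots,\pi f_n)$. Partition $[n]$ by applying to $\cS(f)$ Lemma~\ref{lem:exact} in case~(i), and Lemma~\ref{lem:halve} in case~(ii). Make the step on each block that has at least two elements, and call the result $h$. Then use Lemma~\ref{lem:basic}(d) to turn $h$ into an increasing tuple $g$.

By transitivity, $\La(f)\bowtie\La(g)$. By Lemma~\ref{lem:basic}(c), $g=g^*\le f^*$, and the $D$-components of $g$ and $f^*$ are equal. It remains to examine the $K$-components.

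For $y\in K$ and nonempty $B\subseteq[n]$, put
\[
\nu_B(y):=\max\{N_I(x_B)\colon I\in\cI,\ y\notin I\},\qquad\max\emptyset:=0.
\]
By Lemma~\ref{lem:basic}(b), the $j$th entry of $(x_B)^*$ is $\ge y$ exactly when $j>\nu_B(y)$. Hence
\begin{equation}\label{eq:count}
|\{i\colon x_{n:i}\not\ge y\}|=\nu_{[n]}(y),\qquad
|\{i\colon\pi h_i\not\ge y\}|=\sum_B\nu_B(y),
\end{equation}
where the sum is over the blocks.

(i) By \eqref{eq:compat}, an ideal that attains the maximum defining $\nu_{[n]}(y)$ also attains the one defining $\nu_B(y)$, for every block $B$. So the two numbers in \eqref{eq:count} are equal; if no member of $\cI$ omits $y$, both are zero.

Two finite multisets in a poset that have equally many members $\ge y$, for every $y$, must coincide. Otherwise we get a contradiction by taking $y$ maximal among the elements whose multiplicities differ. Thus $\pi h$ is a rearrangement of $x^*$. Its entries form a chain, so the later steps only rearrange them. Therefore $\pi g=x^*$, and $g=f^*$.

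If $K$ is finite with $m$ meet-irreducible elements, let $\cI$ consist of their principal ideals. Then $\cS(f)$ has rank at most $m$ for every $f$, which gives the last assertion of~(i).

(ii) Put $\vp:=Ck^{-\ga}$ and $s:=\lfloor\vp n\rfloor$. Fix $j\le n-s$ and let $y:=x_{n:j}$. If $y\notin I$, then $N_I(x)\le j-1$, by Lemma~\ref{lem:basic}(a). So $\nu_B(y)\le|B|\big((j-1)/n+\vp\big)$ for every block $B$. By \eqref{eq:count}, at most $j-1+s$ entries of $\pi h$ fail to be $\ge y$. By Lemma~\ref{lem:basic}(e), the same is true of $\pi g$. Since $g$ is increasing, $\pi g_{j+s}\ge x_{n:j}$.
\end{proof}

We turn to lower bounds. For $f\in L^n$, let $R_k(f)$ be the set of tuples obtainable from $f$ by rearrangements and by steps on sets of size at most $k$. Define $\La_{k,f}$ to be $0$ on $R_k(f)$ and $1$ elsewhere. This function is symmetric and $k$-locally submodular, and
\begin{equation}\label{eq:reach}
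\La_{k,f}(f)\ge\La_{k,f}(g)\iff g\in R_k(f).
\end{equation}
These are the only test functions that we use for Theorem~\ref{th:sharp}.

\begin{lemma}\label{lem:first}
Suppose that $\kappa(L)\le k$ and that the entries of $f\in L^n$ do not form a chain. Then $f$ has a subtuple $h$ of length at most $k$, whose entries do not form a chain, such that for every ideal $I$
\[
N_I(f^*)=N_I(f)\implies N_I(h^*)=N_I(h).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:reach}, $f^*\in R_k(f)$. Since $f^*$ is not a rearrangement of $f$, a sequence leading from $f$ to $f^*$ has a first step that changes the multiset of entries. Up to order, this step acts on a subtuple $h$ of $f$ whose entries do not form a chain. If it increases $N_I$, then $N_I(f^*)>N_I(f)$, because no step decreases $N_I$.
\end{proof}

Let $\chi_r$ be the largest absolute value of an entry of the inverse of an invertible $r\times r$ matrix with entries in $\{0,1\}$. Alon and V\~u \cite{alon-vu} proved that
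\begin{equation}\label{eq:av}
\chi_r=r^{(1/2+o(1))r}.
\end{equation}
We need the following routine consequence of the definition of $\chi_r$.

\begin{lemma}\label{lem:matrix}
For each $r\ge1$ there is a matrix $E$ with entries $\pm1$, with $r+1$ rows and at most $r+2$ columns, that has the following two properties. First, $Ew=0$ for some vector $w$ of positive integers. Second, every nonzero integer vector $z$ with $Ez=0$ satisfies $\|z\|_1\ge\chi_r$.
\end{lemma}

\begin{proof}
Choose a $0$--$1$ matrix $G$ with $|(G^{-1})_{ij}|=\chi_r$, and append the unit column $e_j$ to obtain $G'$. The kernel of $G'$ consists of the vectors $(-yG^{-1}e_j,y)$, $y\in\R$. So it contains nonzero integer vectors, and all of them have norm at least $\chi_r$.

Add a zero row and a zero column to $G'$, and replace each entry $u$ by $1-2u$. The kernel of the new matrix consists of the vectors $(z',-\sum_iz'_i)$ with $G'z'=0$. Take a nonzero integer vector in this kernel. Delete the columns where it vanishes, and change the signs of the columns where it is negative.
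\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(i)]
The upper bound follows from Theorem~\ref{th:main}(i), since $k_m=m^{(1/2+o(1))m}$. For the lower bound, take $E$ and $w$ from Lemma~\ref{lem:matrix}. We construct a lattice in which the subtuple given by Lemma~\ref{lem:first} must yield a solution of $Ez=0$.

We use three disjoint sets $V_0$, $V_1$ and $W$. Let $V_0$ be the set of rows of $E$. For a column $\al$, let $E_\al\subseteq V_0$ be the set of rows in which it has the entry $+1$. Let $V_1$ be the set of the six edges of the complete graph on $[4]$, and let $G_\be\subset V_1$ consist of the three edges at the vertex $\be$. Any two of the sets $G_\be$ intersect, and each point of $V_1$ lies in exactly two of them.

Call the pairs $e=(\al,\be)$ \emph{types}. Choose a prime $p\ge5$ with $p^2\ge4(r+2)$ and $p=O(\sqrt r)$, and let $W:=[4]\times\mathbb F_p$. Assign distinct affine functions on $\mathbb F_p$ to the types, and let $\tau_e\subset W$ be the graph over $[4]$ of the function assigned to $e$. Then $|\tau_e|=4$, and $|\tau_e\cap\tau_{e'}|\le1$ for $e\ne e'$. Put
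\[
V:=V_0\cup V_1,\qquad F_e:=E_\al\cup G_\be\cup\tau_e.
\]

Let $L$ consist of all unions of some of the sets $V$ and $F_e$, including the empty union. Under inclusion, $L$ is a lattice whose join is the union. The ideals
\[
I_v:=\{X\in L\colon v\notin X\}\qquad(v\in V\cup W)
\]
form a separating family. Hence every element of $L$ is a meet of greatest elements of some of these ideals. So $L$ has at most $|V\cup W|=r+O(\sqrt r)$ meet-irreducible elements.

For $h\in L^t$, let $\deg_h(v)$ be the number of entries of $h$ that contain $v$. By Lemma~\ref{lem:basic}(b), for $X\in L$,
\begin{equation}\label{eq:deg}
X\subseteq h_{t:j}\iff\deg_h(v)\ge t+1-j\text{ for all }v\in X.
\end{equation}

Let $f$ list each set $F_{(\al,\be)}$ exactly $w_\al$ times, so that $n=4\sum_\al w_\al$. Every $v\in V$ has degree $n/2$ in $f$; for $v\in V_0$ this is because $Ew=0$. By \eqref{eq:deg}, $f_{n:j}$ contains $V$ if $j>n/2$, and is disjoint from $V$ otherwise. So the points of $V$ have the same degrees in $f^*$ as in $f$.

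The entries of $f$ do not form a chain. Lemma~\ref{lem:first} therefore gives a subtuple $h$ of length $t\le\kappa(L)$, containing at least two types, such that $\deg_{h^*}=\deg_h$ on $V$. Let $z_e$ be the multiplicity of $F_e$ in $h$, so that $0\le z_e<t$. Put
\[
\Delta:=\max_{v\in V}\deg_h(v)\ge1,\qquad X:=h_{t:t+1-\Delta}.
\]
A point of $V$ of degree $\Delta$ lies in the last $\Delta$ entries of $h^*$, so $X\ne\emptyset$. By \eqref{eq:deg}, all points of $X$ have degree at least $\Delta$ in $h$. On the other hand, for every type $e=(\al,\be)$,
\[
\frac14\sum_{v\in\tau_e}\deg_h(v)\le z_e+\frac{t-z_e}4<z_e+\frac{t-z_e}3\le\frac13\sum_{v\in G_\be}\deg_h(v)\le\Delta.
\]
Thus $X$ contains no $F_e$, which forces $X=V$. Hence $\deg_h=\Delta$ throughout $V$.

Each entry of $h$ contains half of $V_1$, so $\Delta=t/2$. The equations $\deg_h(v)=t/2$ for $v\in V_0$ now say that the vector $(\sum_\be z_{(\al,\be)})_\al$ lies in the kernel of $E$. Its norm is $t$, and so $\kappa(L)\ge t\ge\chi_r$. Given a large $m$, take a suitable $r=m-O(\sqrt m)$ and use \eqref{eq:av}.
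\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(ii)]
By Bertrand's postulate, there is a prime $q$ with $(2k)^{1/d}\le q\le2(2k)^{1/d}$. Put $P:=q^d\ge2k$ and $\eta:=1/(8\sqrt{kq})$. Then
\[
\tfrac1{16}k^{-1/2-1/(2d)}\le\eta\le\tfrac1{16}.
\]
Let $n$ be any positive multiple of $3P$. Partition $[n]$ into sets $W,X,Y,Z$ with
\[
|W|=|X|=\frac n3,\qquad|Y|=\frac n3-\frac n{3q},\qquad|Z|=\frac n{3q}.
\]
Fix a map $\phi\colon X\to\mathbb F_q^d$ whose fibres all have the same size. For an affine hyperplane $H$, let $X_H:=\phi^{-1}(H)$. Let $\cF$ consist of the sets
\[
W,\qquad X,\qquad Y\cup Z,\qquad X_H\cup Y,\qquad(X\setminus X_H)\cup Z,
\]
where $H$ runs over all affine hyperplanes. Each member of $\cF$ has size $n/3$ and belongs to a partition of $[n]$ into three members of $\cF$. We first show that
\begin{equation}\label{eq:excess}
\max_{F\in\cF}|F\cap B|\ge(\tfrac13+\eta)|B|\qquad\text{for all $B\subseteq[n]$ with $|B|\le k$.}
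\end{equation}

Suppose that this fails for some $B$ of size $t$. Then $t\ge1$, and the partitions just mentioned give
\[
(\tfrac13-2\eta)t<|F\cap B|<(\tfrac13+\eta)t\qquad\text{for all }F\in\cF.
\]
In particular, $u:=|X\cap B|\ge t/6$. Also, all the numbers $\xi_H:=|X_H\cap B|$ lie in an interval of length $3\eta t$. So, for a uniformly random $H$,
\[
\operatorname{Var}\xi_H\le\frac{9\eta^2t^2}4\le\frac{9t}{256q}.
\]

For a point $a\in\mathbb F_q^d$, the indicator of the event $a\in H$ has variance $\sigma^2:=(q-1)/q^2\ge1/(2q)$. These $P$ indicators have a constant sum, and the affine group is $2$-transitive. Hence the indicators of two distinct points have covariance $-\sigma^2/(P-1)$. The variable $\xi_H$ is a sum of $u\le P/2$ such indicators, possibly with repetitions. Therefore
\[
\operatorname{Var}\xi_H\ge u\sigma^2\Big(1-\frac{u-1}{P-1}\Big)\ge\frac u{4q}\ge\frac t{24q}.
\]
Since $1/24>9/256$, this is a contradiction, and \eqref{eq:excess} follows.

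Now let $L$ consist of those subsets of $\{0\}\cup[n]$ that either contain $0$ or are contained in a member of $\cF$. This is a lattice under inclusion. Its meet is the intersection, and its join is the union, with $0$ added when necessary. In particular, $U\mapsto U\cap[n]$ is a homomorphism into the Boolean lattice of subsets of $[n]$.

Let $\cI$ consist of the principal ideals generated by the members of $\cF$ and by the sets $\{0\}\cup([n]\setminus\{i\})$, $i\in[n]$. This family is separating. For $f:=(\{1\},\dots,\{n\})$, the system $\cS(f)$ consists of $\cF$ and the sets $[n]\setminus\{i\}$. Let $|B|=t\ge1$. A nonempty set $X_H\cap B$ is determined by the affine hull of its image under $\phi$, and this hull is spanned by the images of at most $d$ elements of $B\cap X$. Hence $\cS(f)$ has at most $3+2(t^d+1)+(t+1)\le9t^d$ traces on $B$.

Put $\theta:=\frac23-\eta\ge\frac12$. Give a set $U\in L$ the weight $1$ if $0\in U$, and the weight $\theta|U|$ otherwise. We claim that, within $R_k(f)$, no step on at most $k$ indices increases the total weight.

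By the homomorphism property, the intersections with $[n]$ of the entries of a tuple in $R_k(f)$ are pairwise disjoint. Moreover, if a step acts on a subtuple $h$, then every entry of $h^*$ except the last is $\emptyset$ or $\{0\}$. If the last entry does not contain $0$, then it is the disjoint union of the entries of $h$, and the others are empty. In this case the weight is unchanged.

Otherwise, the weight of $h^*$ is the number of its entries that contain $0$. By Lemma~\ref{lem:basic}(a), for any $F\in\cF$ this is at most the number of entries of $h$ that are not contained in $F$. Suppose that $t_1$ entries of $h$ have the form $\{i\}$ with $i\in[n]$. By \eqref{eq:excess}, we can choose $F$ so that at most $\theta t_1$ of these are not contained in $F$, and $\theta t_1$ is exactly their total weight. Every other nonempty entry of $h$ has weight at least $\min(1,2\theta)=1$. This proves the claim.

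The weight of $f$ is $\theta n$. So every $g\in R_k(f)$ has at most $\theta n$ entries that contain $0$. On the other hand, $0\in f_{n:j}$ for all $j>n/3$, because the members of $\cF$ have size $n/3$. If \eqref{eq:approx} holds for $\La=\La_{k,f}$, then $g\in R_k(f)$, and at least $2n/3-s$ entries of $g$ contain $0$. Thus $s\ge\eta n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pairs}]
Let $\cI$ be the given separating family. We show by induction on $n$ that steps on pairs can turn any $f\in L^n$ into a rearrangement of $f^*$. Lemma~\ref{lem:basic}(d) and transitivity then finish the proof. The case $n=1$ is trivial. A step can replace any two entries by their meet and join, so we may renumber the entries freely.

As $I$ runs over one of the two chains, the nonempty sets $\{i\colon f_i\in I\}$ are nested, and so they have a common index. After renumbering, we may therefore assume that every non-prime $I\in\cI$ that contains some entry of $f$ contains $f_1$ or $f_2$.

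Put $u_t:=f_1\wedge\dots\wedge f_t$ for $t\ge1$, and $v_t:=u_{t-1}\vee f_t$ for $t\ge2$. Successive steps replace $u_{t-1},f_t$ by $u_t,v_t$. They end with $u_n=f_{n:1}$ and the entries of $v:=(v_2,\dots,v_n)$. We claim that
\begin{equation}\label{eq:minus}
N_I(v)=\max\{N_I(f)-1,0\}\qquad\text{for all }I\in\cI.
\end{equation}

Indeed, $v_t\in I$ if and only if both $u_{t-1}\in I$ and $f_t\in I$. This settles the case $N_I(f)=0$. Otherwise, let $t_0$ be the least index with $f_{t_0}\in I$. For $t\ge2$ with $t\ne t_0$, we have $v_t\in I$ exactly when $f_t\in I$. If $t_0\ge2$, then $u_{t_0-1}\notin I$, either because $I$ is prime or because $t_0=2$. Hence $v_{t_0}\notin I$, and \eqref{eq:minus} follows.

By \eqref{eq:minus} and Lemma~\ref{lem:basic}(b), $v^*=(f_{n:2},\dots,f_{n:n})$. Now apply the induction hypothesis to $v$.
\end{proof}

A non-distributive lattice contains $\sM_3$ or $\sN_5$ as a sublattice \cite{graetzer}. In the first case, let $a,b,c$ be the three atoms. In the second, let $a<b$ and $c$ be the three elements other than the bottom and the top. In both cases,
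\begin{equation}\label{eq:abc}
b\le a\vee c,\quad b\wedge c\le a,\quad b\not\le a,\quad b\not\le c,\quad\text{and $a,c$ are incomparable.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:windows}]
In this proof, all steps are on $k$ consecutive indices.

Let $L$ be distributive. The entries of $f$ generate a finite sublattice, which we represent by subsets of a finite set. For each point, a step sorts the indicators of membership of that point in the entries involved. So any step that changes the tuple increases the bounded integer $\sum_jj|f_j|$. Such a step exists unless the tuple is increasing. We therefore reach an increasing tuple, which is $f^*$ by Lemma~\ref{lem:basic}(c). If $f$ is already increasing, we use one step that changes nothing. In either case, $\La(f)\bowtie\La(f^*)$.

Let $L$ be non-distributive, and take $f:=(a,b,\dots,b,c)\in L^n$. By \eqref{eq:abc}, $f\ne f^*$ and $f_{n:2}\ge b$. So $f^*$ has at most one entry $\le a$ and at most one entry $\le c$.

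Since $k<n$, no step involves both ends of the tuple. Applied to $f$, the step involving position $n$ creates $b\wedge c$, a second entry $\le a$. The step involving position $1$ changes nothing in the case of $\sN_5$. In the case of $\sM_3$ it creates $a\wedge b$, a second entry $\le c$. All other steps fix $f$. By Lemma~\ref{lem:basic}(a), $f^*$ cannot be reached from $f$. The function that is $0$ on $f$ and on the tuples reachable from it, and $1$ elsewhere, is thus $(n{:}k)$-submodular but not $n$-submodular.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diamond}]
The principal ideals of the atoms of $\sM_r$ form a separating family. Given $f$, put each entry equal to the bottom or the top in a block of its own. For each $l$, let the $l$th occurrences of those atoms that occur at least $l$ times form a block. These blocks have size at most $r$ and satisfy \eqref{eq:compat}. The proof of Theorem~\ref{th:main}(i) then gives $\kappa(\sM_r)\le r$.

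Now let $L$ contain $\sM_r$, and let $f$ list the $r$ atoms of $\sM_r$. Then $f^*$ consists of the bottom of $\sM_r$ and $r-1$ copies of its top. For the principal ideal $I$ of any of these atoms, $N_I(f)=N_I(f^*)=1$. A subtuple $h$ of length between $2$ and $r-1$ omits some atom, and for its ideal $N_I(h)=0$, while $N_I(h^*)=1$. By Lemma~\ref{lem:first}, $\kappa(L)\ge r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:powers}]
The distributive case follows from the theorem of Pinelis. In general, $K^\ell$ has a separating family of at most $\ell|K|$ ideals, so Theorem~\ref{th:main}(i) gives $\ln\kappa(K^\ell)=O(\ell\ln\ell)$.

Let $K$ be non-distributive, take $a,b,c$ as in \eqref{eq:abc}, and let $I$ be the principal ideal of $a$. Suppose that a tuple $x$ consists of $n_a$, $n_b$ and $n_c$ copies of $a$, $b$ and $c$. Then $N_I(x)=n_a$, and
\begin{equation}\label{eq:coord}
N_I(x^*)\ge\min(n_b,n_c);\qquad N_I(x^*)=n_a\ \text{ if }n_a=n_c.
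\end{equation}
The first assertion holds because the first $\min(n_b,n_c)$ entries of $x^*$ are $\le b\wedge c$. For the second, any $n_a+1$ entries of $x$ include $b$, or else both $a$ and $c$. Their join is then $\ge b$, so $N_I(x^*)\le n_a$. The reverse inequality is Lemma~\ref{lem:basic}(a).

For large $\ell$, put $r:=\lfloor\ell/14\rfloor-2$, and take $E$ and $w$ from Lemma~\ref{lem:matrix}. Our tuple $f$ will have $w_\al$ entries of type $(\al,\be)$, for each column $\al$ and each $\be\in[4]$. A coordinate of $K^\ell$ is specified by two disjoint sets $P,Q$ of types. The types in $P$ get the value $a$, those in $Q$ get $c$, and the others get $b$. We use the following pairs $(P,Q)$:
\begin{itemize}
\item $(\{(\al,\be)\},\{(\al,\be')\})$, for all $\al$ and all $\be\ne\be'$;
\item for each row $v$, the sets $\{(\al,1)\colon E_{v\al}=1\}$ and $\{(\al,1)\colon E_{v\al}=-1\}$, in both orders.
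\end{itemize}
There are at most $14(r+2)\le\ell$ such pairs, and we repeat one of them to obtain $\ell$ coordinates. The entries of $f$ do not form a chain, and $n_a=n_c$ in every coordinate.

Apply Lemma~\ref{lem:first} to the preimages of $I$ under the coordinate projections. We obtain a subtuple of length $t\le\kappa(K^\ell)$ with at least two types. Let $z(P)$ be the number of its entries with types in $P$. By \eqref{eq:coord},
\[
z(P)\ge\min\{z(Q),\,t-z(P)-z(Q)\}
\]
for all the pairs listed.

Fix $\al$, and let $p_1\le p_2\le p_3\le p_4$ be the multiplicities of the four types $(\al,\be)$ in the subtuple. If $p_1<p_4$, then
\[
p_1\ge t-p_1-p_4\ge p_2+p_3\ge2p_1.
\]
So $p_1=0$ and $t=p_4$, which would leave only one type. Hence all four multiplicities equal some number $z_\al$. For a pair coming from a row, we now have $z(P)+z(Q)=t/4$, so the two orders give $z(P)=z(Q)$. Thus $(z_\al)_\al$ is a nonzero integer vector in the kernel of $E$, and $t\ge\chi_r$. It remains to use \eqref{eq:av}.
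\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schur}]
By Theorem~\ref{th:pairs}, it suffices to consider a step on two entries $x,y$. Here the argument of \cite{pinelis} applies unchanged. Since $u:=\la(x\vee y)\ge\max\{\la(x),\la(y)\}$, the pair $(\la(x)+\la(y)-u,u)$ majorizes $(\la(x),\la(y))$. Substituting it does not increase $\Phi$. By submodularity, its first member is at least $\la(x\wedge y)$, and lowering it to that value does not increase $\Phi$ either.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
Apply Theorem~\ref{th:main}(ii) to $\La(f)=\sum_j\la(f_j)$, with $A=2$. By \eqref{eq:approx}, $g_j=f_{n:j}$ whenever $j>s$ and $f_{n:j-s}=f_{n:j}$. The tuple $f^*$ has at most $d$ strict increases, so at most $(d+1)s$ indices $j$ violate this condition. Therefore
\[
\La(f^*)\le\La(g)+(d+1)s\le\La(f)+(d+1)s.\qedhere
\]
\end{proof}

\end{document}
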